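\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Z}{\mathcal Z}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sinc}{sinc}

\title{\bf Sharp Fourier source conditions for the backward Burgers' equation with a degenerate or sign-changing coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nane, Tuan and Tuan regularize the backward problem for $u_t-(A(x,t)u_x)_x=uu_x+G$ without assuming that $A$ is positive or regular in time. In exchange, the Fourier coefficients of the solution must decay like $e^{-Bp^2}$. We determine which decay rates $e^{-\omega(p)}$, with $\omega$ nondecreasing, can take the place of this one. Backward uniqueness holds for all bounded $A$ and $G$ if and only if $\sum\omega(p)p^{-3}=\infty$. If $A$ is required to be nonnegative and $\omega$ satisfies two standard regularity conditions, the criterion is $\sum\omega(p)p^{-2}=\infty$. The same criteria decide whether the initial value can be estimated from noisy discrete data, uniformly over norm-bounded classes. The counterexamples have $G\neq0$ and come from the linear equation $w_t=(Aw_x)_x$. In particular, backward uniqueness fails for this equation with a $C^\infty$ coefficient $A\ge0$.
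\end{abstract}

\section{Introduction}

We study the recovery of $u(\cdot,0)$ in the {\bf 1-D Burgers' equation}
\begin{equation}\label{P}
\left\{\begin{array}{rll}
u_t-(A(x,t)u_x)_x&=uu_x+G(x,t),&\qquad (x,t)\in Q=\Omega\times(0,T),\\
u(x,t)&=0,&\qquad x\in\partial\Omega,\\
u(x,T)&=H(x),&\qquad x\in\Omega,
\end{array}\right.
\end{equation}
on $\Omega=(0,\pi)$. Nane, Tuan and Tuan \cite{NTT} treat this ill-posed problem by a modified quasi-reversibility method; see also \cite{KNT,TKA}. Their theorem asks very little of the coefficient, namely $A\le A_0$ and $A\in L^\infty(0,T;H^{\mu_0}(\Omega))$ for some $\mu_0>\frac12$. It asks a great deal of the solution, whose sine coefficients $u_p(t)$ must satisfy the source condition
\begin{equation}\label{old}
\sup_t\sum_{p\ge1}p^{2+2\gamma}e^{2TA_1p^2}u_p(t)^2<\infty,\qquad A_1>A_0 .
\end{equation}
Our question is how far the exponent $TA_1p^2$ can be lowered, by any method, when no ellipticity constant is available.

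Earlier results avoid a condition like \eqref{old} by restricting the coefficient. For the backward Burgers' equation with nondegenerate viscosity we refer to \cite{Ca,HDT}. For linear uniformly parabolic equations, backward uniqueness holds under Lipschitz continuity in time \cite{LM}, and under Osgood continuity in time together with smoothness in space \cite{DP}. It can fail for H\"older coefficients in two space dimensions \cite{Mi}. The work closest to ours is that of Cannarsa and Yamamoto \cite{CY}, who prove conditional stability for degenerate coefficients $A\ge0$ such that $A_t\le\lambda A$. We know of no previous work that finds the regularity of the \emph{solution} which is necessary and sufficient when such hypotheses are dropped.

We replace $TA_1p^2$ by a nondecreasing weight $\omega(p)$ and find two different thresholds. For bounded coefficients of arbitrary sign, uniqueness holds for all $A$ and $G$ exactly when $\sum\omega(p)p^{-3}=\infty$. Thus the weight $p^2(\log p)^{-\beta}$ suffices for $\beta\le1$ and does not for $\beta>1$. In this generality, \eqref{old} can be improved only by about one logarithm.

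For nonnegative coefficients a whole power of $p$ is gained. Among regular weights, defined in Section \ref{s2}, the criterion is $\sum\omega(p)p^{-2}=\infty$, and the condition is needed only at $t=0$. Thus exponential decay of the sine coefficients suffices, and so does the weight $p/\log p$. The weights $p(\log p)^{-\beta}$ with $\beta>1$ do not, nor does any Gevrey class of order greater than one. The counterexample is a $C^\infty$ solution of $w_t=(Aw_x)_x$, with $0\le A\in C^\infty(\overline Q)$, that vanishes in finite time. It also shows that the hypothesis $A_t\le\lambda A$ of \cite{CY} cannot be omitted. The set $\{A>0\}$ is an expanding interval. Outside it the initial value stays frozen, and as the interval sweeps over this frozen profile, the profile acts as a boundary control which steers the solution to zero.

The observations are those of \cite{NTT}. At the points $x_k=\pi\frac{2k-1}{2n}$, $k=1,\dots,n$, one is given
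\begin{equation}\label{noise}
\widetilde H_k=H(x_k)+\sigma_k\epsilon_k,\qquad
\widetilde G_k(t)=G(x_k,t)+\vartheta W_k(t),\qquad
\widetilde A_k(t)=A(x_k,t)+\overline\vartheta W_k(t).
\end{equation}
The standard normal variables $\epsilon_k$ and the Brownian motions $W_k$ are independent, and the noise levels are at most $V_{\max}$. We show that the same two criteria decide whether the minimax risk over a norm-bounded class tends to zero. We do not study rates of convergence, and our counterexamples to uniqueness for \eqref{P} have $G\ne0$.

Several ideas come from elsewhere. Lemma \ref{zeros} combines the determinant of Karlin and McGregor \cite{KM} with the logarithmic estimate of Nash \cite{Na}. Passing from one Fourier mode to the next, as in Lemma \ref{triple}, is the scheme of Pli\'s \cite{Pl} and Miller \cite{Mi}. Lemma \ref{prop} is an infinite-order version of the classical energy estimates for degenerate equations \cite{OR}. Lemma \ref{control} adapts the Tychonoff-type solutions and infinite products used in \cite{Jo,FR,MRR}.

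Section \ref{s2} contains the notation and five lemmas. The three main theorems are stated and proved in Section \ref{s3}.

\section{Notation and Some Lemmas}\label{s2}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\psi_p(x)=\sqrt{2/\pi}\sin px$. A \emph{weight} is a nondecreasing function $\omega:[1,\infty)\to[0,\infty)$. Put
\[
\Z_\omega=\Big\{f\in L^2(\Omega):\ \|f\|_\omega^2=\sum_{p\ge1}p^6e^{2\omega(p)}\langle f,\psi_p\rangle^2<\infty\Big\}.
\]
The factor $p^6$ ensures that $\Z_\omega\subset C^2(\overline\Omega)$. Condition \eqref{old} implies $u\in L^\infty(0,T;\Z_\omega)$ for $\omega(p)=Bp^2$, $0<B<TA_1$.

A weight is \emph{regular} if, for $r\ge r_0$, the quotient $\omega(r)/r$ is nonincreasing and $\omega(r)$ is a convex function of $\log r$. Replacing $\omega$ by $\max\{\omega,\omega(r_0)\}$ gives an equivalent norm, so we may take $r_0=1$. Weights equal for large $r$ to $r^\beta$ with $0<\beta\le1$, or to $r(\log r)^{-\beta}$ with $\beta\ge0$, are regular.

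Let $\mathcal S$ be the set of $u\in C([0,T];L^2(\Omega))$ with $u_{xx}\in L^\infty(Q)$ and $u=0$ on $\partial\Omega$. For $A,G\in L^\infty(Q)$, a \emph{solution} of \eqref{P} is a function $u\in\mathcal S$ with $u(T)=H$ which satisfies the equation in distributions. If $u_1,u_2$ satisfy the equation with the same $A$ and $G$, then $w=u_1-u_2$ and $b=(u_1+u_2)/2$ satisfy
\begin{equation}\label{lin}
w_t=(Aw_x+bw)_x .
\end{equation}
Since $w\in L^2(0,T;H^1_0)$ and $w_t\in L^2(0,T;H^{-1})$, it follows that
\begin{equation}\label{en}
\frac12\frac d{dt}\|w\|^2=-\int_\Omega Aw_x^2\,dx+\frac12\int_\Omega b_xw^2\,dx .
\end{equation}

\begin{theorem}[Denjoy--Carleman; Theorem 19.11 in \cite{Ru}]\label{DC}
Let $(K_k)_{k\ge0}$ be a positive log-convex sequence such that $\int_1^\infty r^{-2}\log\big(\sup_kr^k/K_k\big)\,dr=\infty$. If $f\in C^\infty(\mathbb R)$ satisfies $|f^{(k)}|\le CK_k$ for all $k$ and vanishes to infinite order at a point, then $f\equiv0$.
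\end{theorem}

We shall use the following classical consequence.

\begin{corollary}\label{qa}
Let $\omega$ be regular and $\sum\omega(p)p^{-2}=\infty$. Then every nonzero $f\in\Z_\omega$ has finitely many zeros in $\overline\Omega$.
\end{corollary}

\begin{proof}
The convex function $s\mapsto\omega(e^s)$ has unbounded slopes, since otherwise the series would converge. Hence $K_k=\sup_{r\ge1}r^ke^{-\omega(r)}$ is finite. This sequence is log-convex, and the odd periodic extension of $f$ satisfies $|f^{(k)}|\le CK_k$. Let $\kappa$ be the right slope at $s=\log r$ and let $k=\lfloor\kappa\rfloor$. Convexity gives $K_k\le r^\kappa e^{-\omega(r)}$, so $r^k/K_k\ge e^{\omega(r)}/r$. Theorem \ref{DC} applies, and the zeros of $f$ cannot accumulate.
\end{proof}

The first lemma uses no positive lower bound for $A$ and no continuity of $A$.

\begin{lemma}\label{zeros}
Let $0\le A\in L^\infty(Q)$, and let $b,w\in\mathcal S$ satisfy \eqref{lin}. If $w(0)$ has only finitely many zeros in $\Omega$, then $w(T)\not\equiv0$.
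\end{lemma}

\begin{proof}
The constants below do not depend on $\varepsilon\in(0,1)$.

\noindent{\bf Step 1: approximation.} Choose $A_\varepsilon,b_\varepsilon\in C^\infty(\overline Q)$ with $b_\varepsilon=0$ on $\partial\Omega$ and
\[
\varepsilon\le A_\varepsilon\le C,\qquad \sup_t\|b_\varepsilon(t)\|_{C^2}\le C,\qquad
\|A_\varepsilon-A\|_{L^2(Q)}+\|b_\varepsilon-b\|_{L^2(Q)}\le C\varepsilon .
\]
To obtain them, mollify $A$ and add $\varepsilon$; mollify $b_{xx}$ and integrate twice. Let $0=\zeta_0<\dots<\zeta_m=\pi$ be the zeros of $w(0)$ in $\overline\Omega$. Put $I_j=(\zeta_{j-1},\zeta_j)$ and $f_j=|w(0)|\mathbf 1_{I_j}$, so that $w(0)=\sum_j\pm f_j$. Let $F_j$ solve
\[
\partial_tF_j=(A_\varepsilon\partial_xF_j+b_\varepsilon F_j)_x,\qquad F_j|_{\partial\Omega}=0,\qquad F_j(0)=f_j .
\]
Then $F_j$ is continuous on $\overline Q$, smooth for $t>0$, and $\|F_j(T)\|\le C$. Put $w_\varepsilon=\sum_j\pm F_j$ with the same signs. The difference $z=w_\varepsilon-w$ satisfies $z(0)=0$ and
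\[
z_t=(A_\varepsilon z_x+b_\varepsilon z+R)_x,\qquad R=(A_\varepsilon-A)w_x+(b_\varepsilon-b)w .
\]
Therefore $\frac d{dt}\|z\|^2\le C\|z\|^2+\|R\|^2/(2\varepsilon)$. As $\|R\|_{L^2(Q)}\le C\varepsilon$, we get $w_\varepsilon(T)\to w(T)$ in $L^2(\Omega)$.

\noindent{\bf Step 2: a positive determinant.} On $\Sigma=\{0<X_1<\dots<X_m<\pi\}$ define $D(X,t)=\det[F_j(X_i,t)]_{i,j}$. It satisfies
\[
D_t=\sum_{i=1}^m\partial_i\big(A_\varepsilon(X_i,t)\partial_iD+b_\varepsilon(X_i,t)D\big),\qquad D|_{\partial\Sigma}=0,\qquad D(X,0)=\prod_if_i(X_i).
\]
By the strong maximum principle, $D>0$ on $\Sigma\times(0,T]$.

\noindent{\bf Step 3: a uniform lower bound.} Fix $\phi_j^0\in C_c^\infty(I_j)$ with $\|\phi_j^0\|=1$. The flow $\Theta_t$ of $\dot x=-b_\varepsilon(x,t)$ consists of increasing diffeomorphisms of $\overline\Omega$, and $\Theta_t'$, $1/\Theta_t'$, $\Theta_t''$ are bounded. Define $\phi_j(\Theta_t(x),t)=\phi_j^0(x)\Theta_t'(x)^{-1/2}$. Then $\|\phi_j(t)\|_{H^1}\le C$. The functions $\rho_j=\phi_j^2$ are probability densities with disjoint ordered supports, and $\partial_t\rho_j=(b_\varepsilon\rho_j)_x$.

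The product $\Phi(X,t)=\prod_i\phi_i(X_i,t)$ has compact support in $\Sigma\times[0,T]$, and $D>0$ on this support. Hence $J(t)=\int_\Sigma\Phi^2\log D\,dX$ is continuous on $[0,T]$. When we differentiate and integrate by parts, the two terms containing $b_\varepsilon\partial_i\log D$ cancel. For $t>0$ this leaves
\begin{align*}
J'(t)&=\sum_i\int_\Sigma\Big[A_\varepsilon(X_i,t)\big(\Phi^2|\partial_i\log D|^2-2\Phi\,\partial_i\Phi\,\partial_i\log D\big)+\partial_xb_\varepsilon(X_i,t)\Phi^2\Big]dX\\
&\ge-C\sum_i\big(\|\partial_x\phi_i\|^2+1\big)\ge-C .
\end{align*}
The finite number $J(0)$ does not depend on $\varepsilon$. By Jensen's inequality,
\[
\det\big[\langle\rho_i(T),F_j(T)\rangle\big]_{i,j}=\int_\Sigma\Phi(X,T)^2D(X,T)\,dX\ge e^{J(0)-CT}.
\]
Replacing $F_1$ by $w_\varepsilon$ changes at most the sign of this determinant. Its other columns are bounded, so $\|w_\varepsilon(T)\|\ge c>0$. Now let $\varepsilon\to0$.
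\end{proof}

The next lemma is the building block of the sign-changing example. Let
\[
E=\operatorname{span}\{\cos x,\cos3x,\cos5x\}.
\]
A \emph{path} is a pair of smooth functions $z(x,s)$, $\alpha(x,s)$, $0\le s\le1$, such that $z(\cdot,s)\in E$, $\alpha$ is even and $2\pi$-periodic in $x$, and $z_s=(\alpha z)_{xx}$.

\begin{lemma}\label{triple}
There are constants $\eta_0\in(0,\frac12)$, $C$ and $C_m$ such that, for $0<\eta\le\eta_0$ and $0<\kappa\le1$, some path leads from $z=\cos x$ to $z=\kappa\cos3x$, has $\alpha=0$ near $s=0$ and $s=1$, and satisfies
\[
|z|\le C\eta^{-2},\qquad|\alpha|\le C\log\frac1{\eta\kappa},\qquad|\partial_x^m\alpha|\le C_m\eta\quad(m\ge1).
\]
\end{lemma}

\begin{proof}
In a path we may multiply $z$ by a constant. We may also substitute $s=\theta(s')$, provided that we multiply $\alpha$ by $\theta'$. Hence paths can be reversed, made stationary near their ends, and concatenated. We first go from $\cos3x$ to a multiple of $\cos x$.

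\noindent{\bf Step 1.} Put $Y=\cos2x$. The elements of $E$ are the functions $z=P_z(Y)\cos x$ with $P_z$ a polynomial of degree at most two, and $P_{\cos3x}=2Y-1$. For $z$ near $\cos3x$, the implicit function theorem gives $P_z(Y)=(Y-r(z))\ell_z(Y)$. Here $r(z)$ and the affine function $\ell_z$ depend smoothly on $z$, $r(\cos3x)=\frac12$, and $\ell_z\ge1$ on $[-1,1]$. Solve the ordinary differential equation
\[
z_s=-\eta\,\big(Y(Y-r(z))\cos x\big)_{xx},\qquad z(0)=\cos3x,
\]
in $E$. For small $\eta$ this gives a path with $\alpha=-\eta Y/\ell_z(Y)$, which is $O(\eta)$ in every $C^m$ norm. Since $z_s(0)=\frac\eta4(\cos x+25\cos5x)$, the path ends at $c_1\cos x+c_3\cos3x+c_5\cos5x$ with $c_1=\eta/4+O(\eta^2)$ and $|c_3|,|c_5|\le2$.

\noindent{\bf Step 2.} Take the constant $\alpha=\frac14\log(1/\eta)$, which multiplies $\cos jx$ by $\eta^{j^2/4}$. We arrive at $\lambda(\cos x+d_3\cos3x+d_5\cos5x)$, where $\lambda=c_1\eta^{1/4}\in[\eta^2,1]$ and $d_3,d_5=O(\eta)$.

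\noindent{\bf Step 3.} Go to $\lambda\cos x$ by the path
\[
z=\lambda\big(\cos x+(1-s)(d_3\cos3x+d_5\cos5x)\big),\qquad
\alpha=\frac\lambda z\Big(\frac{d_3}9\cos3x+\frac{d_5}{25}\cos5x\Big).
\]
After cancelling the factor $\lambda\cos x$, the denominator is $1+O(\eta)$. So $\alpha$ is smooth and is $O(\eta)$ in every $C^m$ norm.

Reverse these three steps and divide $z$ by $\lambda$. This leads from $\cos x$ to $\lambda^{-1}\cos3x$. A fourth step with the constant $\alpha=\frac19\log\frac1{\lambda\kappa}$ ends at $\kappa\cos3x$. The stated bounds hold on each of the four pieces.
\end{proof}

In the rest of this section, $\omega$ is a regular weight with $\sum\omega(p)p^{-2}<\infty$. Put
\[
h(r)=e\,\frac{\omega(r)+\sqrt r}r,\qquad M_0=1,\qquad M_k=\prod_{j=1}^k\frac j{h(j)},\qquad
\tn f^2=\sum_{k\ge0}\frac{\|f^{(k)}\|^2}{M_k^2}.
\]
Then $h$ is nonincreasing, $rh(r)$ is nondecreasing, and $\int_1^\infty h(r)\,dr/r<\infty$. In particular $h(r)\to0$. Also $M_k\le k^2M_{k-1}$.

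For large $p$, the integer $k=\lfloor ph(p)/e\rfloor$ is at most $p$. So $j/h(j)\le p/e$ for $j\le k$, and $p^k/M_k\ge e^k\ge e^{\omega(p)+\sqrt p-1}$. If $f$ is smooth, odd and $2\pi$-periodic, then $\|f^{(k)}\|^2=\sum_pp^{2k}\langle f,\psi_p\rangle^2$, and therefore
\begin{equation}\label{emb}
\|f\|_\omega\le C\tn f .
\end{equation}
We need a compactly supported coefficient whose evolution keeps $\tn\cdot$ finite. The next two lemmas provide one.

\begin{lemma}\label{bump}
For every $R>0$ there is an even $a\in C^\infty(\mathbb R)$, with $0<a\le1$ on $(-1,1)$ and $a=0$ elsewhere, such that
\begin{equation}\label{abound}
\frac{|a^{(m)}(y)|}{m!}\,\big(Rh(k)\big)^m\le2a(y)+k^{-2}\sqrt{a(y)}\qquad(1\le m\le k,\ y\in\mathbb R).
\end{equation}
\end{lemma}

\begin{proof}
The function $g(s)=640R\,\big(h(e^{s/100})+h(s)/s\big)$ is nonincreasing and integrable on $[1,\infty)$. Hence
\[
Y(q)=\frac2q+\int_1^\infty\frac{s\,g(s)}{q+s}\,ds
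\]
is holomorphic for $\operatorname{Re}q>0$ and is a decreasing bijection of $(0,\infty)$. For $|y|<1$ define $q=q(y)$ by $Y(q)=1-y^2$, and put $a(y)=e^{-q}$. Then $q\ge2$, and $q\to\infty$ as $|y|\to1$.

Fix $y\in(-1,1)$ and let $L=q|Y'(q)|$. We have $L\le Y(q)\le1$. Keeping only the range $q/2\le s\le q$ in the integral for $Y'$ gives $|Y'(q)|\ge\frac3{32}g(q)$, that is,
\begin{equation}\label{L}
L/60\ge R\,q\,h(e^{q/100})+R\,h(q).
\end{equation}
If $|\zeta-q|\le q/10$, then $|(q+s)^2(\zeta+s)^{-2}-1|\le\frac12$ for all $s\ge0$, so $|Y'(\zeta)-Y'(q)|\le\frac12|Y'(q)|$. By Rouch\'e's theorem, for $|d|<L/20$ the equation $Y(\zeta)=Y(q)+d$ has exactly one solution in this disc. It is holomorphic in $d$, real for real $d$, and satisfies $|\zeta-q|\le2q|d|/L$. We take $d=y^2-(y+z)^2$, for which $|d|\le3|z|$ when $|z|\le1$. Thus $a(y+z)$ extends holomorphically to $|z|<L/60$, with
\[
|a(y+z)|\le\exp(-q+6q|z|/L).
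\]
Cauchy's estimates with radius $L/(60q)$, and with radius tending to $L/60$, give
\begin{equation}\label{cauchy}
\frac{|a^{(m)}(y)|}{m!}\le2a(y)\Big(\frac{60q}L\Big)^m,\qquad
\frac{|a^{(m)}(y)|}{m!}\le e^{-9q/10}\Big(\frac{60}L\Big)^m .
\end{equation}

\noindent{\bf Case 1:} $k\ge e^{q/100}$. By \eqref{L}, $Rh(k)\le L/(60q)$. The first estimate in \eqref{cauchy} gives \eqref{abound}.

\noindent{\bf Case 2:} $k<e^{q/100}$. The monotonicity of $h(r)$ and $rh(r)$ gives
\[
\big(h(k)/h(q)\big)^m\le\max\{1,q/k\}^k\le e^{q/e}.
\]
Note that $\frac9{10}-\frac1e>\frac12+\frac1{50}$. By \eqref{L} and the second estimate in \eqref{cauchy}, the left side of \eqref{abound} is at most $e^{-q/2}e^{-q/50}\le k^{-2}\sqrt{a(y)}$.

Finally, \eqref{abound} with $k=m$ shows that every derivative of $a$ tends to zero as $|y|\to1$. So the extension by zero is smooth.
\end{proof}

\begin{lemma}\label{prop}
Let $0\le A\in C^\infty(\overline Q)$ vanish for $x$ near $\partial\Omega$ and satisfy
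\begin{equation}\label{Abound}
\frac{|\partial_x^mA|}{m!}\,\big(e\,h(k)\big)^m\le4^{-m}\sqrt A\,\big(\sqrt A+k^{-2}\big)\qquad(1\le m\le k).
\end{equation}
Let $w_0\in C_c^\infty(\Omega)$ with $\tn{w_0}<\infty$. For $0<\nu\le1$, let $w^\nu$ solve $w^\nu_t=((A+\nu)w^\nu_x)_x$ with zero Dirichlet data and $w^\nu(0)=w_0$. Then $\tn{w^\nu(t)}\le e^T\tn{w_0}$ on $[0,T]$. Along a sequence $\nu\to0$, $w^\nu$ converges in $C^\infty(\overline Q)$ to a solution $w$ of $w_t=(Aw_x)_x$ which obeys the same bound. The odd periodic extensions of $w^\nu$ and $w$ are smooth.
\end{lemma}

\begin{proof}
Extend $A$ evenly and $w_0$ oddly, with period $2\pi$. Then $w^\nu$ is smooth, odd and periodic, so integration by parts produces no boundary terms. We have $h(j)\le kh(k)/j$ for $j\le k$, and $k!/(k-m)!\ge(k/e)^m$. Hence
\begin{equation}\label{binom}
\binom km\frac{M_{k-m}}{M_k}=\frac1{m!}\prod_{j=k-m+1}^kh(j)\le\frac{(e\,h(k))^m}{m!}.
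\end{equation}
Put $e_k=\|\partial_x^kw^\nu\|/M_k$ and $d_k=\|\sqrt A\,\partial_x^{k+1}w^\nu\|/M_k$. Differentiate the equation $k$ times, multiply by $\partial_x^kw^\nu$, and discard the dissipation due to $\nu$. By \eqref{Abound}, \eqref{binom} and $M_{k-m+1}\le k^2M_{k-m}$,
\begin{align*}
\frac12\frac d{dt}e_k^2+d_k^2&\le\frac1{M_k^2}\sum_{m=1}^k\binom km\int_\Omega|\partial_x^mA|\,|\partial_x^{k-m+1}w^\nu|\,|\partial_x^{k+1}w^\nu|\,dx\\
&\le\sum_{m=1}^k4^{-m}(d_{k-m}+e_{k-m+1})\,d_k .
\end{align*}
For $\mathcal E=\sum_{k\le N}e_k^2$ and $\mathcal D=\sum_{k\le N}d_k^2$, the Cauchy--Schwarz inequality gives
\[
\tfrac12\mathcal E'+\mathcal D\le\tfrac13\big(\mathcal D+\sqrt{\mathcal E\mathcal D}\big).
\]
Thus $\mathcal E'\le\mathcal E$, and the bound follows as $N\to\infty$. It controls every $x$-derivative of $w^\nu$ uniformly in $\nu$, and the equation then controls the remaining derivatives. The Arzel\`a--Ascoli theorem finishes the proof.
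\end{proof}

The last lemma produces the frozen profile.

\begin{lemma}\label{control}
Let $a\in C^\infty(-1,1)$ be even and positive. There is a real function $V\in C([-1,1]\times\mathbb R)$, even in $y$ and of class $C^2$ for $|y|<1$, such that:
\begin{enumerate}
\item[(i)] $V_t=a(y)V_{yy}+yV_y$ for $|y|<1$;
\item[(ii)] $V=0$ for $t$ outside a compact subinterval of $(0,T)$, and $V(0,\cdot)\not\equiv0$;
\item[(iii)] the function $v_0(x)=V(1,T+\log|x-\frac\pi2|)$, with $v_0(\frac\pi2)=0$, belongs to $C_c^\infty(\Omega)$, and $\tn{v_0'}<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1.} For $|y|<1$ and $\lambda\in\mathbb C$, let $\varphi(y,\lambda)$ solve
\[
a\varphi''+y\varphi'=\lambda\varphi,\qquad\varphi(0)=1,\quad\varphi'(0)=0 .
\]
It is even in $y$ and entire of order at most $\frac12$ in $\lambda$, and $\varphi(y,0)=1$. With $P(y)=\exp\int_0^ys\,ds/a(s)$, the equation reads
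\begin{equation}\label{SL}
(P\varphi')'=\lambda P\varphi/a .
\end{equation}
For $0<y<1$, the zeros of $\varphi(y,\cdot)$ are therefore simple and equal to $-\lambda_j(y)$. Here $\lambda_j(y)>0$ are the eigenvalues of a regular Sturm--Liouville problem on $(0,y)$, with a Neumann condition at $0$ and a Dirichlet condition at $y$. By the min-max principle they are nonincreasing in $y$. Hadamard's factorization theorem gives
\[
\varphi(y,\lambda)=\prod_j\Big(1+\frac\lambda{\lambda_j(y)}\Big),\qquad\sum_j\frac1{\lambda_j(y)}=\varphi_1(y):=\partial_\lambda\varphi(y,0).
\]
Since $a\varphi_1''+y\varphi_1'=1$, the function $\varphi_1'$ decreases wherever $y\ge\frac12$ and $\varphi_1'>2$. So $\varphi_1'$, and hence $\varphi_1$, is bounded above on $[0,1)$. The limits $\ell_j=\lim_{y\to1}1/\lambda_j(y)$ are thus summable. It follows that $\varphi(\cdot,\lambda)$ extends continuously to $[-1,1]$, and that
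\begin{equation}\label{phi}
|\varphi(y,i\xi)|\le\prod_j(1+\ell_j^2\xi^2)^{1/2}\qquad(|y|\le1,\ \xi\in\mathbb R).
\end{equation}

\noindent{\bf Step 2.} Since $\sum h(j)/j<\infty$, there are $\beta_j>0$ with $\sum\beta_j<T/4$ and $j\beta_j/h(j)\to\infty$. Choose $J$ with $2\sum_{j>J}\ell_j<T/4$. With $\sinc z=\sin z/z$, put
\[
\Gamma_0(\xi)=\prod_{j\ge1}\sinc(\beta_j\xi),\qquad\Gamma(\xi)=\Gamma_0(\xi)\prod_{j>J}\sinc(2\ell_j\xi).
\]
Then $\Gamma$ is entire, of exponential type at most some $\tau<T/2$.

For real $z$ we have $|\sinc2z|\le(1+z^2)^{-1/2}$. This is clear for $|z|\ge1$, and for $|z|\le1$ it follows from $|\sinc2z|\le\cos z=(1+\tan^2z)^{-1/2}$. Together with \eqref{phi} and $|\sinc z|\le\min\{1,1/|z|\}$, this gives
\begin{equation}\label{dom}
|\varphi(y,i\xi)\Gamma(\xi)|\le C(1+|\xi|)^J|\Gamma_0(\xi)|,\qquad|\xi|^k|\Gamma_0(\xi)|\le(\beta_1\cdots\beta_k)^{-1}
\end{equation}
for all real $\xi$, $|y|\le1$ and $k\ge0$. Hence
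\[
V(y,t)=\int_{\mathbb R}\varphi(y,i\xi)\,\Gamma(\xi)\,e^{i\xi(t-T/2)}\,d\xi
\]
is continuous, real and even in $y$. By \eqref{SL}, on compact subsets of $(-1,1)$ the functions $\varphi'$ and $\varphi''$ satisfy \eqref{phi} with an extra factor $C(1+|\xi|)$. So we may differentiate under the integral, and (i) follows.

For $|y|<1$, the function $\varphi(y,i\xi)\Gamma(\xi)$ has exponential type at most $\tau$ and is square integrable on $\mathbb R$. By the Paley--Wiener theorem, $V(y,t)=0$ for $|t-T/2|>\tau$. This extends to $|y|=1$ by continuity. Since $\varphi(0,\cdot)=1$ and $\Gamma(0)=1$, we obtain (ii).

\noindent{\bf Step 3.} By (ii), $v_0$ has compact support in $\{e^{-T}<|x-\frac\pi2|<1\}$. On this set the $k$-th derivative of $|x-\frac\pi2|^{i\xi}$ has modulus at most $e^{Tk}(|\xi|+k)^k$. So
\[
|v_0^{(k)}|\le C(2e^T)^k\int_{\mathbb R}(|\xi|^k+k^k)(1+|\xi|)^J|\Gamma_0(\xi)|\,d\xi .
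\]
Call a sequence \emph{negligible} if it is $O(B^{-k}M_k)$ for every $B>0$. This property is preserved by sums and by multiplication by $C^k$. It is also preserved by the shift $k\mapsto k+1$, because $M_{k+1}\le(k+1)^2M_k$. The sequence $k^k$ is negligible since $h(j)\to0$, and $(\beta_1\cdots\beta_k)^{-1}$ is negligible since $j\beta_j/h(j)\to\infty$. We apply \eqref{dom} with the exponents $k$ and $k+J+2$ and conclude that $\sup|v_0^{(k+1)}|$ is negligible. This proves (iii).
\end{proof}

\section{Sharp source conditions for the backward Burgers' problem}\label{s3}

We begin with coefficients of arbitrary sign.

\begin{theorem}\label{T1}
Let $\omega$ be a weight.
\begin{enumerate}
\item[(a)] If $\sum\omega(p)p^{-3}=\infty$ and $A,G\in L^\infty(Q)$, then Problem \eqref{P} has at most one solution in $L^\infty(0,T;\Z_\omega)$.
\item[(b)] Let $\sum\omega(p)p^{-3}<\infty$, $m\in\mathbb N$ and $\varepsilon>0$. There are $A,w\in C^\infty(\overline\Omega\times[0,T))$, each of whose $x$-derivatives is bounded, such that $\sup_t\|A(t)\|_{C^m}\le\varepsilon$, $w\in C([0,T];\Z_\omega)$ and
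\begin{equation}\label{ext}
w_t=(Aw_x)_x,\qquad w(0)\not\equiv0,\qquad w(T)\equiv0 .
\end{equation}
Consequently, $w$ and $-w$ both solve \eqref{P} with $G=-ww_x$ and $H=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) As in \cite{NTT}, we split the frequencies in an energy inequality, but we let the cut-off depend on the size of the solution, as in Osgood's criterion. Let $w$ be the difference of two solutions and let $K=\sup_t\|w(t)\|_\omega$. For every integer $N\ge1$,
\[
\|w_x\|^2\le N^2\|w\|^2+K^2e^{-2\omega(N)} .
\]
Suppose that $w(t_0)\ne0$, and let $t_1\le T$ be the first later time at which $w=0$. The function $y(t)=\log(K/\|w(t)\|)$ is locally absolutely continuous on $[t_0,t_1)$ and tends to infinity. Wherever $y\le\omega(N)$ we have $\|w_x\|^2\le(N^2+1)\|w\|^2$, and \eqref{en} gives $y'\le CN^2$ almost everywhere on this set.

The weight is unbounded. For large $N$, let $s_N$ be the first time after $t_0$ at which $y=\omega(N)$. Then $\omega(N)-\omega(N-1)\le CN^2(s_N-s_{N-1})$. Since $s_N\le T$, we obtain
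\[
\sum_{p\ge2}\frac{\omega(p)-\omega(1)}{p^3}=\sum_{N\ge2}\big(\omega(N)-\omega(N-1)\big)\sum_{p\ge N}p^{-3}\le C\sum_{N\ge2}\frac{\omega(N)-\omega(N-1)}{N^2}<\infty,
\]
which is a contradiction.

(b) Put $N_k=3^k$ and $y_k=\omega(5N_k)+3k^2$. Since $\omega$ is nondecreasing,
\[
\omega(5N_{k+1})N_k^{-2}\le C\sum_{5N_{k+1}\le p<5N_{k+2}}\omega(p)p^{-3}.
\]
Hence $S=\sum_{k\ge k_0}y_{k+1}N_k^{-2}$ is finite and tends to zero as $k_0\to\infty$. Fix a large $k_0$. Divide $[0,T)$ into consecutive intervals $[t_k,t_{k+1})$, $k\ge k_0$, of lengths $\tau_k=Ty_{k+1}/(SN_k^2)$. Let $(z_k,\alpha_k)$ be the path of Lemma \ref{triple} for $\eta=e^{-k^2}$ and $\kappa=e^{y_k-y_{k+1}}$. For $t=t_k+s\tau_k$, $0\le s\le1$, define
\[
w(x,t)=e^{-y_k}\int_0^xz_k(N_kx',s)\,dx',\qquad
A(x,t)=\frac{\alpha_k(N_kx,s)}{N_k^2\tau_k}=\frac S{Ty_{k+1}}\,\alpha_k(N_kx,s).
\]
Near $t=t_k$, both adjacent definitions give $A=0$ and $w_x=e^{-y_k}\cos N_kx$. So $A$ and $w$ are smooth for $t<T$, and $w(0)\not\equiv0$. The equation of the path gives $w_{xt}=(Aw_x)_{xx}$. As $Aw_x$ is even in $x$, integration from $0$ yields $w_t=(Aw_x)_x$.

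We have $\log\frac1{\eta\kappa}\le y_{k+1}$, so $|A|\le CS/T$. For $j\ge1$,
\[
|\partial_x^jA|\le C_j\,3^{kj}e^{-k^2}S/T\le C_j'S/T .
\]
Thus $\sup_t\|A(t)\|_{C^m}\le\varepsilon$ when $k_0$ is large. On the $k$-th interval, $w$ is a combination of $\sin N_kx$, $\sin3N_kx$ and $\sin5N_kx$, with coefficients bounded by $Ce^{2k^2-y_k}=Ce^{-k^2-\omega(5N_k)}$. Hence $w(t)\to0$ as $t\to T$, both in $\Z_\omega$ and in every $C^j(\overline\Omega)$. Finally, for $u=\pm w$ and $G=-ww_x$, both sides of the equation in \eqref{P} vanish.
\end{proof}

Part (a) shows in particular that solutions satisfying \eqref{old} are unique. Our main result concerns nonnegative coefficients.

\begin{theorem}\label{T2}
Let $\omega$ be a regular weight.
\begin{enumerate}
\item[(a)] If $\sum\omega(p)p^{-2}=\infty$, $A,G\in L^\infty(Q)$ and $A\ge0$, then Problem \eqref{P} has at most one solution $u\in\mathcal S$ with $u(0)\in\Z_\omega$.
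\item[(b)] Let $\sum\omega(p)p^{-2}<\infty$, $m\in\mathbb N$ and $\varepsilon>0$. There are $A,w\in C^\infty(\overline Q)$, both vanishing for $|x-\frac\pi2|\ge1$, such that $A\ge0$, $\|A\|_{C^m(\overline Q)}\le\varepsilon$, $w\in L^\infty(0,T;\Z_\omega)$ and \eqref{ext} holds. Consequently, $w$ and $-w$ both solve \eqref{P} with $G=-ww_x$ and $H=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The difference $w$ of two such solutions has $w(T)=0$. By Lemma \ref{zeros}, $w(0)$ has infinitely many zeros, so $w(0)=0$ by Corollary \ref{qa}. Since $A\ge0$, identity \eqref{en} and Gronwall's inequality give $w\equiv0$.

(b) Let $a$ be given by Lemma \ref{bump} with $R=8e^{T+1}$. For $0<\delta\le1$ put
\[
s(t)=e^{t-T},\qquad y=\frac{x-\pi/2}{s(t)},\qquad A(x,t)=\delta\,s(t)^2a(y).
\]
Fix $\delta$ so small that $\|A\|_{C^m(\overline Q)}\le\varepsilon$. Since $e/s\le R/8$ and $\delta s^2\le1$, inequality \eqref{abound} gives, for $1\le j\le k$,
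\[
\frac{|\partial_x^jA|}{j!}(e\,h(k))^j\le8^{-j}\delta s^2\big(2a+k^{-2}\sqrt a\big)\le4^{-j}\sqrt A\,\big(\sqrt A+k^{-2}\big).
\]
This is \eqref{Abound}. Apply Lemma \ref{control} to $\delta a$ to obtain $V$ and $v_0$. Let $w$ be the solution given by Lemma \ref{prop} for $w_0=v_0'$. By \eqref{emb}, $w\in L^\infty(0,T;\Z_\omega)$.

The function $v(x,t)=\int_0^xw(x',t)\,dx'$ is smooth and satisfies $v_t=Av_{xx}$ and $v(\cdot,0)=v_0$. If $|x-\frac\pi2|\ge s(t)$, then $A(x,t')=0$ for all $t'\le t$. Hence
\begin{equation}\label{frozen}
v(x,t)=v_0(x)\qquad\text{for }|x-\tfrac\pi2|\ge s(t).
\end{equation}
In particular $v=0$ for $|x-\frac\pi2|\ge1$.

On the region $|x-\frac\pi2|\le s(t)$ we compare $v$ with the continuous function $\widetilde v(x,t)=V(y,t)$. For $|y|<1$, property (i) gives
\[
\widetilde v_t=V_t-yV_y=\delta aV_{yy}=A\widetilde v_{xx}.
\]
At $t=0$ both functions vanish in this region. On its lateral boundary, \eqref{frozen} gives
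\[
v=V(1,T+\log s(t))=V(\pm1,t)=\widetilde v .
\]
The weak maximum principle, which requires only $A\ge0$, shows that $v=\widetilde v$ in the whole region. Since $s(T)=1$ and $V(\cdot,T)=0$, we get $w(T)\equiv0$. On the other hand $v(\frac\pi2,t)=V(0,t)$ is not identically zero, so $w\not\equiv0$. The bound in Lemma \ref{prop} then forces $w(0)\not\equiv0$.
\end{proof}

We return to the random model \eqref{noise}. Fix $\mu_0>\frac12$ and $A_0,K_0>0$. Let $\mathcal M_\omega$ be the set of triples $(u,A,G)$ such that $u$ solves \eqref{P} with $H=u(T)$, $|A|\le A_0$, and
\[
\|u\|_{L^\infty(0,T;\Z_\omega)}\le K_0,\qquad\|A\|_{L^\infty(0,T;H^{\mu_0})}\le K_0,\qquad\|G\|_{L^\infty(0,T;H^{\mu_0})}\le K_0 .
\]
Let $\mathcal M_\omega^+$ be the subset where $A\ge0$. Let $\mathcal M_\omega^{++}$ be the subset where $A$ is smooth and strictly positive on $\overline Q$, with no common lower bound.

Here $H^{\mu_0}$ is the usual Sobolev space, so that constant coefficients are admitted. In \cite{NTT,KNT} it is defined by sine series, which forces $A$ to vanish on $\partial\Omega$. The coefficient of Theorem \ref{T2}(b) has this property, while that of Theorem \ref{T1}(b) does not.

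For a class $\mathcal M$ define
\[
\mathcal R_n(\mathcal M)=\inf_{\widehat u}\ \sup_{(u,A,G)\in\mathcal M}\mathbf E\,\|\widehat u-u(0)\|^2,
\]
where $\widehat u$ runs over all $L^2(\Omega)$-valued measurable functions of the data \eqref{noise}.

\begin{theorem}\label{T3}
Let $\omega$ be a weight.
\begin{enumerate}
\item[(a)] $\mathcal R_n(\mathcal M_\omega)\to0$ if and only if $\sum\omega(p)p^{-3}=\infty$.
\item[(b)] If $\omega$ is regular, then $\mathcal R_n(\mathcal M_\omega^+)\to0$ if and only if $\sum\omega(p)p^{-2}=\infty$. If all $\sigma_k>0$, the same holds for $\mathcal M_\omega^{++}$.
\end{enumerate}
In each case, convergence of the series implies $\inf_n\mathcal R_n>0$.
\end{theorem}

\begin{proof}
{\bf Lower bounds.} Take the example of Theorem \ref{T1}(b) or \ref{T2}(b), with $m\ge\mu_0$ and $\varepsilon$ small. After multiplying $w$ by a small constant, both triples $(\pm w,A,-ww_x)$ lie in $\mathcal M_\omega$ or in $\mathcal M_\omega^+$, respectively. They produce the same data, and
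\begin{equation}\label{two}
\|\widehat u-w(0)\|^2+\|\widehat u+w(0)\|^2\ge2\|w(0)\|^2 .
\end{equation}
Hence $\mathcal R_n\ge\|w(0)\|^2$ for every $n$.

For $\mathcal M_\omega^{++}$ we use the triples $(\pm w^\nu,A+\nu,-w^\nu w^\nu_x)$ from Lemma \ref{prop}. The bounds of that lemma are uniform in $\nu$. So, after one fixed scaling of $w_0$, these triples belong to the class for all small $\nu$. The laws $\mathbf P_\pm$ of their data differ only through the means $\pm w^\nu(x_k,T)$ of the Gaussian variables $\widetilde H_k$, and these means tend to zero along a sequence $\nu\to0$. For fixed $n$, it follows that $\int\min(d\mathbf P_+,d\mathbf P_-)\to1$. Integrating \eqref{two} against this minimum gives $\mathcal R_n\ge\|w_0\|^2$ again.

\noindent{\bf Upper bounds.} Let $\mathcal M$ be $\mathcal M_\omega$ or $\mathcal M_\omega^+$, and suppose that the corresponding series diverges. The case of $\mathcal M_\omega^{++}$ will follow by inclusion. Give $u$ the topology of $C([0,T];H_0^1)$, and give $A$ and $G$ the weak topology of $L^2(Q)$. Then $\mathcal M$ is compact and metrizable. Indeed, $u$ is bounded in $L^\infty(0,T;H^3)$ and $u_t$ in $L^\infty(0,T;H^{-1})$, so the Arzel\`a--Ascoli theorem applies. The constraints pass to the limit, and so does the equation, because $u_x$ converges strongly.

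Choose smooth triples $(\chi_j^1,\chi_j^2,\chi_j^3)$, $j\ge1$, with $C^1$ norms at most one and with dense span in $L^2(\Omega)\times L^2(Q)\times L^2(Q)$. For $\theta=(u,A,G)$ put
\begin{align*}
\Lambda_j(\theta)&=\langle u(T),\chi_j^1\rangle+\iint_Q(A\chi_j^2+G\chi_j^3)\,dx\,dt,\\
\widetilde\Lambda_j&=\frac\pi n\sum_{k=1}^n\Big[\widetilde H_k\chi_j^1(x_k)+\int_0^T\big(\widetilde A_k(t)\chi_j^2(x_k,t)+\widetilde G_k(t)\chi_j^3(x_k,t)\big)\,dt\Big],
\end{align*}
and
\[
d(\theta,\theta')=\sum_j2^{-j}|\Lambda_j(\theta)-\Lambda_j(\theta')|,\qquad
\Delta(\theta)=\sum_j2^{-j}|\widetilde\Lambda_j-\Lambda_j(\theta)| .
\]
By the Sobolev embedding, $u(T)$, $A$ and $G$ are uniformly H\"older continuous in $x$, with some exponent $c>0$. So $\widetilde\Lambda_j$ has bias $O(n^{-c})$ and variance $O(1/n)$, uniformly in $j$ and in the true triple $\theta$. Hence $\sup_\theta\mathbf E\,\Delta(\theta)\to0$.

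Fix a dense sequence in $\mathcal M$. Let $\widehat\theta$ be its first element with $\Delta(\widehat\theta)\le\inf_{\mathcal M}\Delta+1/n$, and let $\widehat u$ be the initial value of its first component. Then $d(\widehat\theta,\theta)\le2\Delta(\theta)+1/n$.

The function $d$ is continuous on $\mathcal M\times\mathcal M$. By Theorem \ref{T1}(a) or \ref{T2}(a), it vanishes only on the diagonal. By compactness, for each $\eta>0$ there is $\delta>0$ such that two triples with $d<\delta$ have initial values within distance $\eta$. Markov's inequality now gives
\[
\mathbf E\,\|\widehat u-u(0)\|^2\le\eta^2+\frac{4K_0^2}\delta\Big(2\,\mathbf E\,\Delta(\theta)+\frac1n\Big).
\]
Letting $n\to\infty$ and then $\eta\to0$ completes the proof.
\end{proof}

\end{document}
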